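# Small deviations of the limit of regression residual sums under multiple ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gaussian limit of the sums of regression residuals when one sample is ordered in $d$ ways. We ask how much the dependence between the orderings raises the probability that all $d$ paths are small, compared with independent paths having the same laws. For the omega-square statistic and for the $L^q$ norms, $2\le q\le\infty$, the ratio of the two probabilities has a limit given by a Carleman determinant. The limit is finite exactly when the bivariate copulas have square integrable densities and there is no additive relation between the orderings beyond those contained in the model. For omega-square and every copula, the logarithm of the ratio at radius $\varepsilon$ is Pearson's contingency at resolution $\varepsilon^2$, up to a bounded term and a logarithmic factor. We give a necessary and sufficient condition for the leading asymptotics of the omega-square and Kolmogorov statistics to be the same as for independent paths. Every copula with a density satisfies it. For omega-square we also compute the constants for copulas whose singular part consists of ties, and for two orderings with a homogeneous tail density.

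**Keywords:** regression residuals, copula, small deviations, Gaussian correlation inequality, eigenvalue asymptotics, correlation dimension.

## 1. Introduction

A linear model can be checked by sorting the sample along a regressor and following the partial sums of the residuals. MacNeill (1978) found the Gaussian limit of these sums for polynomial regression in time. Stute (1997) and Kovalevskii (2020) treated random regressors. Chebunin and Kovalevskii (2020) sort one sample in $d$ ways. They obtain a Gaussian limit $Z=(Z_1,\dots,Z_d)$ whose components are linked by the copula of the ordering variables, and they propose a statistic with limit
$$\omega^2=\sum_{j=1}^d\int_0^1Z_j^2(t)\,dt .$$
Processes of the same kind arise from shuffled random walks in Perko (2025).

We ask what the copula does to the probability that all $d$ paths stay near zero. In particular, which features of the copula are recorded in the lower tail of $\omega^2$, and in the eigenvalues from which its law is computed?

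Much is known for a single path. Sytaya (1974) expressed small deviations of a Gaussian quadratic form through its eigenvalues. Li (1992) compared two forms when the product of the ratios of their eigenvalues converges. Nazarov and Nikitin (2004) treated covariances that are Green functions, and Nazarov (2009) treated finite rank perturbations, such as those caused by estimated parameters. Nazarov and Petrova (2023) survey the field. These results need information on the spectrum, which is not available when the cross-covariances are arbitrary copulas.

For several dependent paths, the Gaussian correlation inequality of Royen (2014) bounds the joint probability from below by the product of the marginal ones. De, Nadimpalli and Servedio (2022) give a lower bound for the difference of the two sides. We are not aware of earlier work on their ratio for the process $Z$.

Let $\rho(\varepsilon)$ be $\mathbf P(\omega^2\le\varepsilon^2)$ divided by the same probability for independent paths. We find the following regimes as $\varepsilon\to0$. Condition (N) is the absence of additive relations, defined in Section 2.

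| Bivariate copulas | $\log\rho(\varepsilon)$ |
|---|---|
| square integrable densities, (N) | has an explicit finite limit |
| homogeneous tail density as in Theorem 5, $d=2$, (N) | $(\beta+o(1))\log(1/\varepsilon)$, with $\beta$ explicit |
| least correlation dimension $2-b$, $b>0$ | $\varepsilon^{-2b+o(1)}$ |
| positive mass on a rectifiable curve | of order $\varepsilon^{-2}$ |

Several ideas are borrowed. The determinant in Theorem 1 is the Gaussian information of Gelfand and Yaglom (1959). Exponential moments conditioned on small balls were studied by Shepp and Zeitouni (1992) and Hargé (2004). The proof of Theorem 4 follows the perturbation method of Birman and Solomyak (1980), and that of Theorem 5 ends with a trace computation of Kac (1954).

Section 2 introduces the measures of dependence and states three lemmas. The theorems are in Section 3, the proofs in Section 4, and examples in Section 5.

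## 2. Dependence between the orderings

Let $d\ge2$, and let the ordering variables $X=(X_1,\dots,X_d)$ have uniform marginals on $[0,1]$. Let $\xi$ be a row of $p$ square integrable regressors with $G=\mathbf E\xi^T\xi$ non-degenerate, and put $L_j(t)=\mathbf E\,\xi\mathbf 1\{X_j\le t\}$. The limit process of Chebunin and Kovalevskii (2020, Theorem 2) is centered Gaussian with
$$\mathbf EZ_i(s)Z_j(t)=\mathbf P(X_i\le s,\,X_j\le t)-L_i(s)G^{-1}L_j(t)^T .$$
Their limit theorem assumes that $X$ has a density. The formula defines a continuous Gaussian process for every copula, and we assume a density only where we say so.

Let $\widetilde Z$ have independent components, with $\widetilde Z_j$ distributed as $Z_j$, and let $\widetilde\omega^2$ be the corresponding statistic. For $2\le q\le\infty$ put
$$\rho(\varepsilon)=\frac{\mathbf P(\omega^2\le\varepsilon^2)}{\mathbf P(\widetilde\omega^2\le\varepsilon^2)},\qquad
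\rho_q(\varepsilon)=\frac{\mathbf P(\max_j\|Z_j\|_q\le\varepsilon)}{\prod_j\mathbf P(\|Z_j\|_q\le\varepsilon)} .$$
The letter $C$ denotes positive constants that depend only on the law of $(X,\xi)$.

**Operators.** Let $\mathcal H$ be the $L^2$ space of the law of $(X,\xi)$, and let $W$ be an isonormal Gaussian process on it. Let $\Xi\subset\mathcal H$ be the span of the regressors and $Q$ the projection onto $\Xi^\perp$. We may take $Z_j(t)=W(Q\mathbf 1\{X_j\le t\})$. For $f\in L^2=L^2[0,1]$ put
$$U_jf=f(X_j),\qquad Vf(x)=\int_x^1f(t)\,dt,\qquad J_j=QU_jV .$$
Each $U_j$ is an isometry, and $\int Z_jf=W(J_jf)$. The range of $J_j$ is dense in the closed subspace $H_j=QU_jL^2$.

On the external direct sum $H=\bigoplus_jH_j$ define $\Gamma$ by
$$\langle v,\Gamma v\rangle=\|v_1+\dots+v_d\|^2 .$$
Then $0\le\Gamma\le dI$, and $S=\Gamma-I$ has zero diagonal blocks. With $J=\bigoplus_j J_j$, the covariance operators of $Z$ and $\widetilde Z$ are $K=J^*\Gamma J$ and $\widetilde K=J^*J$. Their positive eigenvalues, in decreasing order, are $\lambda_k$ and $\widetilde\lambda_k$.

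If $S$ is Hilbert–Schmidt with eigenvalues $\sigma_k$, let
$$D=\det{}_2(I+S)=\prod_k(1+\sigma_k)e^{-\sigma_k}.$$
Otherwise let $D=0$. We use two conditions.

**(N)** If $f_j\in L^2$ and $f_1(X_1)+\dots+f_d(X_d)\in\Xi$, then every $f_j(X_j)\in\Xi$. Equivalently, $\Gamma$ is injective.

**(U)** $\Gamma\ge\kappa I$ for some $\kappa\in(0,1]$.

**Contingency.** Let $\mu_{ij}$ be the law of $(X_i,X_j)$. For $m\ge1$ put $n=\lceil m\rceil$, divide the unit square into $n^2$ equal square cells $F$, and set
$$\Phi(m)=\sum_{i<j}n^2\sum_F\mu_{ij}(F)^2 .$$
Each summand is one plus Pearson's mean square contingency of the $n\times n$ table. Uniform marginals give $1\le\Phi(m)\le Cm$. Covering the cells of one grid by those of another and using the Cauchy–Schwarz inequality gives
$$C^{-1}\Phi(m)\le\Phi(m')\le C(m'/m)^2\Phi(m),\qquad 1\le m\le m'. \tag{1}$$

For $m>0$ define
$$\Theta=(I+m^2\widetilde K)^{-1},\qquad Y=mJ\Theta^{1/2},\qquad M_m=Y^*SY,$$
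$$\Delta(m)=\log\mathbf Ee^{-m^2\omega^2/2}-\log\mathbf Ee^{-m^2\widetilde\omega^2/2}.$$

**Lemma 1.** *For $m\ge1$, we have $C^{-1}\Phi(m)-C\le\|M_m\|_{HS}^2\le C\Phi(m)$.*

**Lemma 2.** *The function $\Delta$ is non-decreasing, $e^{\Delta(m)}\to D^{-1/2}$ as $m\to\infty$, and*
$$\frac{\|M_m\|_{HS}^2}{4d^2}\le\Delta(m)\le\int_0^m\|M_u\|_{HS}^2\,\frac{du}u .$$
*Under* (U), *also $\Delta(m)\le\|M_m\|_{HS}^2/(4\kappa^2)$.*

**Lemma 3.** (i) *There is $a>1$ such that, as $\varepsilon\to0$,*
$$\Delta(a^{-1}\varepsilon^{-2})+O(1)\le\log\rho(\varepsilon)\le\Delta(a\varepsilon^{-2})+O(1).$$
*If $\lambda_k\sim\widetilde\lambda_k$, both terms $O(1)$ may be replaced by $o(1)$. Moreover,*
$$\log\mathbf P(\widetilde\omega^2\le\varepsilon^2)=-\frac{d^2}{8\varepsilon^2}+O\Big(\log\frac1\varepsilon\Big). \tag{2}$$
(ii) *For all $m,\varepsilon>0$ and $2\le q\le\infty$, we have $\log\rho_q(\varepsilon)\ge\Delta(m)-dm^2\varepsilon^2/2$.*

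## 3. Main results

**Theorem 1.** *For every copula and every $2\le q\le\infty$,*
$$\lim_{\varepsilon\to0}\rho(\varepsilon)=\lim_{\varepsilon\to0}\rho_q(\varepsilon)=D^{-1/2}\in[1,\infty].$$
*The limit is finite if and only if* (N) *holds and all the $\mu_{ij}$, $i<j$, have square integrable densities.*

The next theorem gives the rate of divergence for $\omega^2$.

**Theorem 2.** *For every copula and all small $\varepsilon$,*
$$C^{-1}\Phi(\varepsilon^{-2})-C\le\log\rho(\varepsilon)\le C\int_1^{\varepsilon^{-2}}\Phi(u)\,\frac{du}u .$$
*Under* (U), *the upper bound can be replaced by $C\Phi(\varepsilon^{-2})$. If $\Phi(m)=m^{b+o(1)}$ with $b>0$, then, without* (U),
$$\log\mathbf P(\omega^2\le\varepsilon^2)=-\frac{d^2}{8\varepsilon^2}+\varepsilon^{-2b+o(1)} .$$

When the $\mu_{ij}$ have correlation dimensions, the least of them is $2-b$. So the law of $\omega^2$ determines this dimension if it is below two. We next characterize the copulas that leave the leading term unchanged.

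**Theorem 3.** *The following are equivalent.*

(a) $\Phi(m)=o(m)$.

(b) $\lambda_k\sim d^2/(\pi k)^2$.

(c) $\varepsilon^2\log\mathbf P(\omega^2\le\varepsilon^2)\to-d^2/8$.

(d) $\varepsilon^2\log\mathbf P(\max_j\|Z_j\|_\infty\le\varepsilon)\to-d\pi^2/8$.

*They hold if every $\mu_{ij}$, $i<j$, vanishes on sets of finite one-dimensional Hausdorff measure, in particular if $X$ has a density. If one of these measures charges a rectifiable curve, they fail and $\Phi(m)\asymp m$.*

The last two theorems give exact constants in two divergent regimes.

**Theorem 4.** *Let $\mu'_{ij}$ be the restriction of $\mu_{ij}$ to $\{u\ne v\}$. Suppose that $n\sum_F\mu_{ij}'(F)^2\to0$ as $n\to\infty$ for all $i<j$, which holds if the $\mu'_{ij}$ have densities. Define the matrix $g(t)$ by $g_{ij}(t)\,dt=\mathbf P(X_i=X_j\in dt)$. Then*
$$\lambda_k\sim\frac{\varkappa^2}{(\pi k)^2},\qquad \varepsilon^2\log\mathbf P(\omega^2\le\varepsilon^2)\to-\frac{\varkappa^2}8,$$
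*where $\varkappa=\int_0^1\operatorname{tr}g(t)^{1/2}\,dt\in[\sqrt d,d]$.*

**Theorem 5.** *Let $d=2$ and let* (N) *hold. Suppose that the copula has a density $c$ with $c-\Lambda\in L^2([0,1]^2)$, where*
$$\Lambda(u,v)=(uv)^{-1/2}h(\log(u/v)),\qquad h\ge0,\quad h\in L^2(\mathbb R),\quad\int h<1 .$$
*Then $\log\rho(\varepsilon)=(\beta+o(1))\log(1/\varepsilon)$, where*
$$\beta=-\frac1{2\pi}\int_{\mathbb R}\log\big(1-|\widehat h(\tau)|^2\big)\,d\tau,\qquad\widehat h(\tau)=\int h(x)e^{i\tau x}dx .$$

## 4. Proofs

We use four known results.

- **Royen (2014).** A centered Gaussian measure $\gamma$ satisfies $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for closed symmetric convex sets. Integration over level sets extends this to non-negative even log-concave functions.
- **Anderson (1955).** Adding an independent vector to a centered Gaussian vector does not increase the probability of a symmetric convex set.
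- **Hargé (2004).** If $\nu$ is the standard Gaussian measure $\gamma$ on $\mathbb R^n$ conditioned on a symmetric convex set, then $\int f\,d\nu\le\int f\,d\gamma$ for convex $f$.
- **Sytaya (1974)**; see Li and Shao (2001, Section 6). Let $\lambda_k>0$ be an infinite summable sequence and $\zeta_k$ independent standard normal variables. As $\varepsilon\to0$,
$$\mathbf P\Big(\sum\lambda_k\zeta_k^2\le\varepsilon^2\Big)\sim\Big(\pi\sum\Big(\frac{m^2\lambda_k}{1+m^2\lambda_k}\Big)^2\Big)^{-1/2}e^{m^2\varepsilon^2/2}\prod(1+m^2\lambda_k)^{-1/2}. \tag{3}$$
Here $m$ solves $\sum\lambda_k/(1+m^2\lambda_k)=\varepsilon^2$, so it minimizes the product of the last two factors.

For determinants and for inequalities between singular values $s_k(\cdot)$, see Simon (2005).

*Proof of Lemma 1*

Regard the diagonal blocks $Y_j$ of $Y$ as maps into $\mathcal H$. For $i\neq j$, the $(i,j)$ block of $M_m$ is $Y_i^*Y_j$. Hence
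$$\|M_m\|_{HS}^2=\sum_{i\ne j}\operatorname{tr}E_iE_j,\qquad E_j=Y_jY_j^*=I-(I+m^2J_jJ_j^*)^{-1}.$$
The operator $VV^*$ is the inverse of $-\partial^2$ under the conditions $f'(0)=f(1)=0$. So $I-(I+m^2VV^*)^{-1}$ differs by rank one from the Neumann resolvent $R=m^2(m^2-\partial^2)^{-1}$, whose kernel is
$$R(x,y)=\frac{m\cosh(m\min(x,y))\cosh(m(1-\max(x,y)))}{\sinh m}.$$
For $m\ge1$,
$$\tfrac12me^{-m|x-y|}\le R(x,y)\le3me^{-m|x-y|}. \tag{4}$$
The operator $J_jJ_j^*$ differs from $U_jVV^*U_j^*$ by rank at most $2p$. By the resolvent identity,
$$\operatorname{rank}(E_j-U_jRU_j^*)\le2p+1 . \tag{5}$$
Both operators in (5) lie between $0$ and $I$. Therefore, with $X'$ an independent copy of $X$,
$$\operatorname{tr}E_iE_j=\mathbf E\,R(X_i,X_i')R(X_j,X_j')+O(1).$$
By (4), this expectation is comparable to $n^2\sum_F\mu_{ij}(F)^2$. For the lower bound, keep only the pairs of points that fall in the same cell. For the upper bound, sum over the shifts $z$ between cells, which have exponentially decaying weights, and use $\sum_F\mu_{ij}(F)\mu_{ij}(F+z)\le\sum_F\mu_{ij}(F)^2$. ∎

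*Proof of Lemma 2*

Write $M=M_m$. It is of trace class and has zero diagonal blocks, so $\operatorname{tr}M=\operatorname{tr}\Theta M=0$. Since $Y^*Y=I-\Theta$,
$$I+M=\Theta^{1/2}(I+m^2K)\Theta^{1/2}=\Theta+Y^*\Gamma Y .$$
Thus $\Theta\le I+M\le dI$, and $I+M\ge\kappa I$ under (U). If $\nu_k$ are the eigenvalues of $M$, then
$$2\Delta(m)=-\log\det(I+M)=\sum_k\big(\nu_k-\log(1+\nu_k)\big).$$
Taylor's formula gives the lower bound, and the upper bound under (U).

Differentiating the two Laplace transforms, we get
$$m\Delta'(m)=\operatorname{tr}\big[(I+m^2K)^{-1}-\Theta\big]=\operatorname{tr}\Theta^{1/2}\big[-M+M^2(I+M)^{-1}\big]\Theta^{1/2}.$$
As $\operatorname{tr}\Theta M=0$, this equals $\|M(I+M)^{-1/2}\Theta^{1/2}\|_{HS}^2$. It lies between $0$ and $\|M\|_{HS}^2$, because $\Theta\le I+M$. This proves the monotonicity and the integral bound.

The non-zero eigenvalues of $M$ are those of $E^{1/2}SE^{1/2}$, where $E=YY^*$ acts on $H$. Since $J$ has dense range, $E\to I$ strongly as $m\to\infty$. If $S$ is Hilbert–Schmidt, then $E^{1/2}SE^{1/2}\to S$ in that norm, and $\det(I+M)=\det_2(I+M)\to D$. Otherwise $\|M\|_{HS}\to\infty$ by Fatou's lemma, and so $\Delta(m)\to\infty$. ∎

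*Proof of Lemma 3*

(i) The operator $J_j^*J_j$ differs by rank at most $p$ from the Brownian covariance $V^*V$, whose eigenvalues are $(\pi(k-1/2))^{-2}$. By interlacing,
$$\widetilde\lambda_k\sim d^2/(\pi k)^2,\qquad\log\det(I+m^2\widetilde K)=dm+O(\log m).$$
Also $K\le d\widetilde K$, and $J_1^*J_1$ is a diagonal block of $K$. Hence $\lambda_k\asymp k^{-2}$.

It follows that the minimizers $m_\varepsilon$ and $\widetilde m_\varepsilon$ in (3), for $\omega^2$ and $\widetilde\omega^2$, are both of order $\varepsilon^{-2}$. Both prefactors in (3) are of order $\varepsilon$. If $\lambda_k\sim\widetilde\lambda_k$, the minimizers are asymptotically equal, and so are the prefactors.

The logarithms of the two minimized functions differ by $\Delta(m)$. So the difference of their minima lies between $\Delta(m_\varepsilon)$ and $\Delta(\widetilde m_\varepsilon)$. Monotonicity of $\Delta$ gives the bounds on $\log\rho$. Formula (2) follows from $\min_m(m^2\varepsilon^2-dm)/2=-d^2/(8\varepsilon^2)$.

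(ii) Put $A_j=\{\|Z_j\|_q\le\varepsilon\}$, $w_j=\exp(-m^2\|Z_j\|_2^2/2)$ and $w=\prod_jw_j$. Reweighting the law of $Z$ by $w$, or by $w_j$, gives a centered Gaussian law. We apply Royen's inequality first under the weight $w$, to the sets $A_j$. We then apply it under the weight $w_j$, to the functions $\mathbf 1_{A_j}$ and $w/w_j$. This gives
$$\mathbf P\Big(\bigcap_jA_j\Big)\ge\mathbf E\,w\mathbf 1_{\cap A_j}\ge\mathbf Ew\prod_j\frac{\mathbf Ew\mathbf 1_{A_j}}{\mathbf Ew}\ge\mathbf Ew\prod_j\frac{\mathbf Ew_j\mathbf 1_{A_j}}{\mathbf Ew_j}.$$
On $A_j$ we have $w_j\ge e^{-m^2\varepsilon^2/2}$, since $q\ge2$. Finally, $\mathbf Ew/\prod_j\mathbf Ew_j=e^{\Delta(m)}$. ∎

*Proof of Theorem 1*

We have $H_j\oplus\Xi=U_jL^2+\Xi$. So the projection onto $H_j$ differs from $U_jU_j^*$ by finite rank. Therefore $S$ is Hilbert–Schmidt exactly when all $U_i^*U_j$, $i\ne j$, are. Since $\langle f,U_i^*U_jf'\rangle=\int f(u)f'(v)\,d\mu_{ij}$, this means that the $\mu_{ij}$ have square integrable densities. In that case $D>0$ exactly when $\Gamma$ is injective. This proves the criterion for finiteness.

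Lemmas 2 and 3 give $\liminf\rho_q\ge D^{-1/2}$, and they give $\rho\to\infty$ if $D=0$. Assume from now on that $D>0$. Then $S$ is compact, so $s_k(K-\widetilde K)=s_k(J^*SJ)=o(k^{-2})$. Hence $\lambda_k\sim\widetilde\lambda_k$, and Lemma 3(i) gives $\rho\to D^{-1/2}$.

It remains to bound $\rho_q$ from above. Take the Karhunen–Loève expansions $Z_j=\sum_kx_{jk}\phi_{jk}$, which converge uniformly almost surely. Here $x_{jk}=W(e_{jk})$ for an orthonormal basis $(e_{jk})_k$ of $H_j$, and the $\phi_{jk}$ are non-zero and orthogonal in $L^2$. Let $S_n$ be the compression of $S$ to the indices $k\le n$. Put
$$A_j^n=\Big\{x\in\mathbb R^n:\ \Big\|\sum_{k\le n}x_k\phi_{jk}\Big\|_q\le\varepsilon\Big\}.$$
The function $\log\mathbf P(\|Z_j\|_q\le\varepsilon)$ is finite and concave in $\varepsilon>0$, so it is continuous. Therefore the ratio of the probabilities of $\prod_jA_j^n$ under $N(0,I+S_n)$ and $N(0,I)$ tends to $\rho_q(\varepsilon)$.

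Since $(I+S_n)^{-1}\ge I-S_n$, this ratio is at most
$$\det(I+S_n)^{-1/2}\int e^{\langle x,S_nx\rangle/2}\,d\nu_1\cdots d\nu_d ,$$
where $\nu_j$ is the standard Gaussian law conditioned on $A_j^n$. Here $\det(I+S_n)=\det_2(I+S_n)\to D$.

Fix $\delta<1/2$, and choose $l$ with $\|S-S_l\|_{HS}\le\delta$. Let $n\ge l$. On $A_j^n$ we have $\sum_kx_{jk}^2\|\phi_{jk}\|_2^2\le\varepsilon^2$. Hence $\langle x,S_lx\rangle\le C_l\varepsilon^2$, with $C_l$ independent of $n$ and $\varepsilon$.

The matrix $S_n-S_l$ has zero diagonal blocks. So $\exp(\langle x,(S_n-S_l)x\rangle/2)$ is convex in each of the $d$ blocks of variables separately. Applying Hargé's inequality to one block at a time, we bound its integral by
$$\det(I-S_n+S_l)^{-1/2}\le e^{\delta^2}.$$
The last step uses $\operatorname{tr}(S_n-S_l)=0$ and $\|S_n-S_l\|_{HS}\le\delta$. Thus $\rho_q(\varepsilon)\le D^{-1/2}\exp(C_l\varepsilon^2+\delta^2)$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

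*Proof of Theorem 2*

Combine Lemmas 1, 2 and 3(i). The interval $u\le1$ contributes a constant to the integral in Lemma 2, since $\|M_u\|_{HS}\le Cu^2$. The factors $a^{\pm1}$ are removed by (1). By (1) again, the upper bound in the theorem is at most $C\Phi(\varepsilon^{-2})\log(1/\varepsilon)$. Together with (2), this gives the last assertion. ∎

*Proof of Theorem 3*

Theorem 2 and (2) show that (a) and (c) are equivalent.

If (b) holds, then $\log\det(I+m^2K)\sim dm$. So $\Delta(m)=o(m)$, and Lemmas 1 and 2 give (a).

Under (a) no $\mu_{ij}$, $i<j$, charges the diagonal, by the last paragraph of this proof. Then (b) is the case $g=I$ of Theorem 4, whose main assertion is proved below independently.

For (d), let $B_j(t)=W(\mathbf 1\{X_j\le t\})$. Each $B_j$ is a Brownian motion. The difference $B-Z$ is Gaussian, independent of $Z$, and lies in a space of continuous functions of dimension at most $p$. Anderson's inequality and the triangle inequality give, for fixed $\delta>0$ and small $\varepsilon$,
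$$\mathbf P(\|B\|_\infty\le\varepsilon)\le\mathbf P(\|Z\|_\infty\le\varepsilon)\le C_\delta\,\varepsilon^{-p}\,\mathbf P(\|B\|_\infty\le(1+\delta)\varepsilon). \tag{6}$$
This holds both for single components and for the maximum over components.

Put $\psi(\varepsilon)=\mathbf P(\|B_1\|_\infty\le\varepsilon)$, and recall that $\varepsilon^2\log\psi(\varepsilon)\to-\pi^2/8$. By (6), statement (d) is equivalent to $\log\rho_\infty(\varepsilon)=o(\varepsilon^{-2})$.

Suppose that (a) fails. By Lemmas 1 and 2, there is $\eta>0$ with $\Delta(m)\ge\eta m$ along a sequence $m\to\infty$. Lemma 3(ii) with $\varepsilon^2=\eta/(dm)$ gives $\log\rho_\infty(\varepsilon)\ge\eta^2/(2d\varepsilon^2)$. So (d) fails.

Now suppose that (a) holds. Since $\rho_\infty\ge1$, by (6) it suffices to show that
$$\limsup_{\varepsilon\to0}\varepsilon^2\log\mathbf P(\max_j\|B_j\|_\infty\le\varepsilon)\le-d\pi^2/8. \tag{7}$$
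Fix $\delta\in(0,1)$ and a large $r$, and put $m=\lceil r\varepsilon^{-2}\rceil$. Let $y\in\mathbb R^{dm}$ consist of the increments of the $B_j$ on the grid of step $1/m$, multiplied by $\sqrt m$. Its covariance $\Sigma$ satisfies $\|\Sigma-I\|_{HS}^2=2\Phi(m)$. Let $|y|_*$ be the largest modulus of the grid values of the corresponding paths.

Let $y'$ be an independent standard Gaussian vector. Obtain $\Sigma'$ from $\Sigma$ by replacing each eigenvalue $\sigma$ with $\min(\sigma+\delta^4,1)$. Then
$$\begin{aligned}
\mathbf P(|y|_*\le\varepsilon)\,\mathbf P(|y'|_*\le\varepsilon/\delta)&\le\mathbf P(|y+\delta^2y'|_*\le(1+\delta)\varepsilon)\\
&\le(\det\Sigma')^{-1/2}\,\mathbf P(|y'|_*\le(1+\delta)\varepsilon).
\end{aligned}$$
The second step uses Anderson's inequality with $\Sigma'\le\Sigma+\delta^4I$, followed by a comparison of densities with $\Sigma'\le I$. By (a),
$$-\log\det\Sigma'\le\delta^{-4}\sum|\sigma-1|\le\delta^{-4}(2dm\Phi(m))^{1/2}=o(\varepsilon^{-2}).$$
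Next, $\mathbf P(|y'|_*\le\varepsilon/\delta)\ge\psi(\varepsilon/\delta)^d$. Inserting independent Brownian bridges between the grid points gives
$$\mathbf P(|y'|_*\le(1+\delta)\varepsilon)\,(1-2e^{-2r\delta^2})^{dm}\le\psi((1+2\delta)\varepsilon)^d .$$
Letting $\varepsilon\to0$, then $r\to\infty$, then $\delta\to0$, we obtain (7).

It remains to prove the geometric assertions. Let $\mu=\mu_{ij}$, and let $F_n(x)$ be the cell containing $x$. Then
$$n\sum_F\mu(F)^2=\int n\mu(F_n(x))\,d\mu(x),$$
and the integrand is at most one. For each $\delta>0$, the set where its upper limit exceeds $\delta$ has finite one-dimensional Hausdorff measure (Mattila, 1995, Theorem 6.9). If $\mu$ vanishes on such sets, dominated convergence gives (a). The same argument applies to any measure smaller than $\mu_{ij}$ that has a density, as in Theorem 4.

A rectifiable curve meets $O(n)$ cells. If it has positive mass, the Cauchy–Schwarz inequality gives $\Phi(m)\ge m/C$. ∎

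*Proof of Theorem 4*

Group the indices $j$ by the common value of $X_j$. This shows that $\sum_{i,j}a_ia_j\mathbf P(X_i=X_j\in dt)\ge0$ for real $a_i$. So $g(t)\ge0$ almost everywhere. Also $\operatorname{tr}g(t)=d$, which gives the range of $\varkappa$.

Let $\mathbf T=(U_i^*U_j)$ act on $L^2([0,1];\mathbb R^d)$, and let $V$ act on each component. Then $K-V^*\mathbf TV$ has finite rank. The operator $\mathbf T$ is the sum of multiplication by $g$ and an operator whose blocks have kernels $\mu'_{ij}$.

Fix $\delta\in(0,1)$. Averaging $g$ over a fine grid, we get a step function $g'\ge0$ with $\int\|g-g'\|_{HS}^2\le\delta^2$. Put $\mathbf A=\mathbf T-g'$, so that $\|\mathbf A\|\le d$. Let $\Pi$ be averaging over $n$ equal intervals. By assumption,
$$\|\Pi\mathbf A\Pi\|_{HS}\le\delta\sqrt n+o(\sqrt n).$$
Take $n=\lceil k/\delta\rceil$. For large $k$ we have
$$s_k(\Pi\mathbf A\Pi)\le3\sqrt\delta,\qquad\|(I-\Pi)V\|\le\delta/k,\qquad s_k(V)\le C/k .$$
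Now write
$$V^*\mathbf AV=V^*\Pi\mathbf A\Pi V+V^*(I-\Pi)\mathbf A\Pi V+V^*\mathbf A(I-\Pi)V .$$
The inequalities for singular values of sums and products give $s_{5k}(V^*\mathbf AV)\le C\sqrt\delta\,k^{-2}$.

Up to finite rank, $V^*g'V$ is a direct sum of multiples of Brownian covariances. There is one summand for each step of $g'$ and each eigenvalue of $g'$ on that step. Adding their counting functions shows that its eigenvalues are asymptotic to $\varkappa'^2/(\pi k)^2$, where $\varkappa'=\int\operatorname{tr}g'^{1/2}$. Moreover $\varkappa'\to\varkappa$ as $\delta\to0$.

Apply Weyl's inequalities to $V^*\mathbf TV=V^*g'V+V^*\mathbf AV$, shifting the index by $\lceil\delta^{1/8}k\rceil$, and let $\delta\to0$. This gives $\lambda_k\sim\varkappa^2/(\pi k)^2$. Hence $\log\det(I+m^2K)\sim\varkappa m$, and (3) gives the remaining assertion. ∎

*Proof of Theorem 5*

The operator $T=U_1^*U_2$ has kernel $c$. The substitution $u=e^x$ turns the operator with kernel $\Lambda$ into convolution with $h$ on a half-line. Its norm is thus at most $\int h<1$. So $\Gamma$ is a compact perturbation of an operator bounded below by $1-\int h$. By (N), condition (U) holds.

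The eigenvalues of $M_m$ are the singular values of $Y_1^*Y_2$, taken with both signs. By (U) they have modulus at most $1-\kappa$. Thus
$$2\Delta(m)=\sum_{n\ge1}\frac1n\operatorname{tr}(E_1E_2)^n,\qquad\operatorname{tr}(E_1E_2)^n\le(1-\kappa)^{2n-2}\operatorname{tr}E_1E_2 . \tag{8}$$
Put $\ell=\log m$ and $A=R^{1/2}TR^{1/2}$. By (5), $\operatorname{tr}(E_1E_2)^n=\operatorname{tr}(AA^*)^n+O(1)$ for each fixed $n$. Let $\Lambda_m$ have kernel $\Lambda\mathbf 1\{u,v>1/m\}$, so that $\|\Lambda_m\|_{HS}^2\le\ell\|h\|_2^2$. We claim that
$$\|A-\Lambda_m\|_{HS}^2=o(\ell). \tag{9}$$

Write $T=\Lambda_m+\Lambda'+\Lambda''$, where $\Lambda'$ has kernel $\Lambda\mathbf 1\{u,v\le1/m\}$. Then
$$\|\Lambda''\|_{HS}^2\le C+2\int\min(|x|,\ell)\,h(x)^2dx=o(\ell).$$
The kernel of $\Lambda'$ has integral $O(1/m)$ by homogeneity. So (4) gives $\|R^{1/2}\Lambda'R^{1/2}\|_{HS}=O(1)$.

To prove (9), it remains to show that $\|(I-R^{1/2})\Lambda_m\|_{HS}^2=o(\ell)$, and the same for $\Lambda_m^*$. We use $(I-R^{1/2})^2\le I-R$ and
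$$\langle f,(I-R)f\rangle=\min_{\chi\in H^1[0,1]}\big(\|f-\chi\|_2^2+m^{-2}\|\chi'\|_2^2\big).$$
Choose a smooth $\chi$, supported in some interval $[1/r,r]$, within $\delta$ of $\Lambda(\cdot,1)$ in $L^2(0,\infty)$. For $r/m\le v\le1/r$, test the column $f=\Lambda_m(\cdot,v)$ with $v^{-1}\chi(\cdot/v)$. This gives
$$\langle f,(I-R)f\rangle\le v^{-1}\big(\delta^2+\|\chi'\|_2^2(mv)^{-2}\big).$$
For the other $v\in[1/m,1]$, use $\|f\|_2^2\le\|h\|_2^2/v$. Integration over $v$ gives $\delta^2\ell+O(1)$, and $\delta$ is arbitrary. The argument for $\Lambda_m^*$ is symmetric. This proves (9).

Both $A$ and $\Lambda_m$ are contractions, so (9) gives $\operatorname{tr}(AA^*)^n=\operatorname{tr}(\Lambda_m\Lambda_m^*)^n+o(\ell)$. The operator $\Lambda_m$ is unitarily equivalent to convolution with $h$, truncated to an interval of length $\ell$. Write the trace as a cyclic integral and integrate out the common translation of the variables. Monotone convergence then gives
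$$\ell^{-1}\operatorname{tr}(\Lambda_m\Lambda_m^*)^n\to\frac1{2\pi}\int|\widehat h(\tau)|^{2n}d\tau .$$
By (8) and dominated convergence, $2\Delta(m)/\log m\to\beta$. Lemma 3(i) finishes the proof. ∎

## 5. Discussion

Chebunin and Kovalevskii (2020) apply their theorem with $\xi=(F_1^{-1}(X_1),\dots,F_d^{-1}(X_d),1)$, where the $F_j$ are the distribution functions of the regressors. In this model (N) holds whenever the copula density is positive almost everywhere. For any density, Theorem 3 shows that truncating the eigenvalue series for $\omega^2$ after $N$ terms leaves a remainder with mean asymptotic to $d^2/(\pi^2N)$. To this order, the correction does not require an estimate of the copula.

**Normal regressors.** In the same model, let the regressors be jointly normal with a non-degenerate correlation matrix $(r_{ij})$. Then $H_j$ is spanned by the Hermite polynomials of degree at least two in the $j$-th standardized regressor. So $\Gamma$ is the direct sum of the matrices $(r_{ij}^k)$, $k\ge2$. All the ratios in Theorem 1 tend to
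$$\prod_{k\ge2}\big(\det(r_{ij}^k)\big)^{-1/2}.$$

In the remaining examples $d=2$ and $\xi=1$.

**The Clayton copula.** With parameter $\theta>0$, its density is $\Lambda(u,v)(1+O(\min(u,v)^\theta))$, where
$$h(x)=(1+\theta)\big(2\cosh(\theta x/2)\big)^{-2-1/\theta}.$$
Here $\int h(x)\cosh(x/2)\,dx=1$, so $\int h<1$ and Theorem 5 applies. Tail dependence therefore changes the power of $\varepsilon$ in the small deviation probability. For $\theta=1$, we have $\widehat h(\tau)=\pi(\tau^2+1/4)/\cosh\pi\tau$.

**A density with a ridge.** Let $X_2=X_1+\zeta \pmod 1$, where $\zeta$ is independent of $X_1$ and has density $(1-\alpha)x^{-\alpha}$ on $(0,1)$, with $1/2<\alpha<1$. The copula density is bounded below, which gives (U), and $\Phi(m)\asymp m^{2\alpha-1}$. Hence
$$\log\mathbf P(\omega^2\le\varepsilon^2)+\frac1{2\varepsilon^2}\asymp\varepsilon^{2-4\alpha}.$$

**Ties.** Let $X_2=X_1$ with probability $a$, and let the two be independent otherwise. Theorem 4 gives $\varkappa=\sqrt{1+a}+\sqrt{1-a}$.

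**Two blocks.** For the uniform law on $[0,1/2]^2\cup[1/2,1]^2$, the function $\Phi$ is bounded but (N) fails, so $\rho(\varepsilon)\to\infty$. Thus the sharper upper bound in Theorem 2 is false without an assumption such as (U).

All our results concern the limit process, and we make no claim about small deviations at a finite sample size. For the supremum norm we have determined when the ratio is bounded and when its logarithm is $o(\varepsilon^{-2})$. Whether the two-sided estimate of Theorem 2 also holds for that norm remains open.
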